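# When does a misaligned data set improve the estimate of a climatological curve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a mean function from two noisy records, one of which is observed on an unknown distortion of the time scale. Bhaumik and Sengupta (2017) stated that the pooled Nadaraya–Watson estimator is consistent when the registration is consistent and confined to a compact class of smooth maps. We show that an additional condition is needed. We find the necessary and sufficient condition for consistency under all monotone registrations of a given accuracy, without compactness or smoothness. We then pass from consistency to exact efficiency. At a point where the mean function has non-zero slope, we determine the local asymptotic minimax mean squared error among all estimators, including its constant. This error can be approached arbitrarily closely by starting from any uniformly consistent registration. If the time transformation is smoother than the mean function, not knowing it costs nothing to first order. If it is rougher, the second record gives no first-order gain. If the two are equally smooth, the second record helps exactly when the slope of the mean function is below an explicit threshold.

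## 1 Introduction

The ice cores from Vostok and EPICA Dome C record the same history of atmospheric carbon dioxide, each on its own imperfect chronology (Petit et al., 1999; Lüthi et al., 2008). Pooling the records reduces noise, but they must first be aligned, and the alignment is estimated from the same noisy measurements. Bhaumik and Sengupta (2017), referred to below as BS, formulated the problem through the model

$$
y_{1i}=m(t_i)+\epsilon_{1i},\quad i\le n_1,\qquad\quad y_{2j}=m(g_0(s_j))+\epsilon_{2j},\quad j\le n_2. \tag{1}
$$

The mean function $m$ and the increasing map $g_0$ are unknown. The times $t_i$ and $s_j$ are random samples from densities $f_1$ on $[a,b]$ and $f_2$ on $[c,d]$. The errors are random samples with mean zero and variances $\sigma_1^2,\sigma_2^2\in(0,\infty)$. The four samples are independent. We write $n=n_1+n_2$ and suppose that $n_1/n\to\xi\in(0,1)$. BS proposed substituting an estimator $\hat g_n$ of $g_0$ for $g$ in

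$$
m_{n,g}(t)=\frac{\sum_iK\big(\frac{t-t_i}{h_n}\big)y_{1i}+\sum_jK\big(\frac{t-g(s_j)}{h_n}\big)y_{2j}}{\sum_iK\big(\frac{t-t_i}{h_n}\big)+\sum_jK\big(\frac{t-g(s_j)}{h_n}\big)}. \tag{2}
$$

Their main result, Theorem 4.3, asserts consistency of $m_{n,\hat g_n}(t)$. Their Theorem 4.4 gives the mean squared error (MSE), but only for the unavailable estimator $m_{n,g_0}(t)$.

More is known for parametric transformations, including limiting distributions and efficient estimators of the parameters (Härdle and Marron, 1990; Kneip and Engel, 1995; Vimond, 2010). Nonparametric transformations have been estimated by dynamic time warping (Wang and Gasser, 1997) and by kernel matching (Bhaumik, Srivastava and Sengupta, 2017). The closest general analysis of estimators like (2) is that of Mammen, Rothe and Schienle (2012). They expand a local linear smoother with generated covariates around its oracle version, assuming exponential moments, an entropy bound and a first-stage error smaller than the bandwidth. Minimax rates for regression with a related auxiliary sample have been obtained in work on transfer learning, for example by Cai and Pu (2024).

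These results do not determine what the second data set in (1) is worth. Since the sample sizes are comparable, any gain lies in the constant of the MSE and not in its rate. Moreover, comparisons at one fixed $m$ are open to superefficiency (Brown, Low and Zhao, 1997). We therefore find the local minimax constant, after settling the question of consistency.

## 2 Limitations of the compactness condition

BS require $\hat g_n$ to lie in a set $\mathbb G_0$ that is compact in the uniform metric and whose members have inverses with uniformly bounded second derivatives. Of the bandwidth they require only $h_n\to0$ and $nh_n\to\infty$. These conditions do not prevent a registration from moving an unusually large error onto the point of interest.

**Theorem 2.1.** *Let $f_1$ and $f_2$ be uniform on $[0,1]$, $m$ bounded and continuous, $g_0$ the identity, $K$ Gaussian and $h_n=n^{-4/5}$. Let the errors have Student's distribution with three degrees of freedom. There is a statistic $\hat g_n$ in $\mathbb G_0=\{s\mapsto s+z:|z|\le1\}$ such that $\sup|\hat g_n-g_0|\le1/\log n$ and $m_{n,\hat g_n}(1/2)\to\infty$ in probability.*

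Thus Theorems 4.2 and 4.3 of BS do not hold as stated. (All our references to their statements concern the arXiv version.) The gap is in their Lemma A.3, which uses a positive lower bound for $K$ on the whole line. We give the missing condition in Section 4.1.

## 3 Estimation of mean function

For efficiency we need a more flexible estimator than (2). For $\alpha>1$ and $j=\lceil\alpha\rceil-1$, write

$$
[f]_\alpha=\sup_{x\ne x'}\frac{|f^{(j)}(x)-f^{(j)}(x')|}{|x-x'|^{\alpha-j}}.
$$

Fix $t\in(a,b)$, and put $\psi=g_0^{-1}$ and $s_0=\psi(t)$. The estimator is designed for $[m]_\beta\le L$ and $[\psi]_\gamma\le R$ near $t$, where $\beta,\gamma>1$ and $L,R>0$. Its performance will depend on

$$
I_1=\frac{\xi f_1(t)}{\sigma_1^2},\qquad I_2=\frac{(1-\xi)f_2(s_0)\psi'(t)}{\sigma_2^2},\qquad
\rho=\begin{cases}0,&\gamma>\beta,\\ R|m'(t)|/\psi'(t),&\gamma=\beta,\\ \infty,&\gamma<\beta.\end{cases} \tag{3}
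$$

Let $\ell=\lceil\beta\rceil-1$, $\ell'=\lceil\gamma\rceil-1$ and $w=n^{-1/(2\beta+1)}$. Let $\mathcal D$ be the space of infinitely differentiable functions with compact support, and $\mathcal D_j$ the subspace orthogonal to all polynomials of degree at most $j$. Fix $K_0\in\mathcal D$, supported in $[-1,1]$, with $\int K_0=1$ and $\int u^jK_0(u)\,du=0$ for $1\le j\le\ell$.

*Separate smoothing.* Divide the line into bins of length $n^{-1/2}$. Let $\bar y_k(x)$ be the average response of data set $k$ in the bin containing $x$, or zero if that bin is empty. Put $\hat m_k(x)=\int K_0(u)\bar y_k(x+wu)\,du$.

*Local registration.* Let $\tilde s_n$ be a preliminary estimator of $s_0$, and let $\tau>0$ be a constant specified later. For $j=0,\dots,\ell$, let $\hat z_j$ be the smallest minimizer of $|\hat m_2(s)-\hat m_1(t+jw)|$ over $|s-\tilde s_n|\le2\tau$. Let $\hat p$ be the polynomial of degree at most $\ell$ with $\hat p(t+jw)=\hat z_j$.

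*Correction.* For $\phi\in\mathcal D$, define

$$
Z_{1n}(\phi)=w^{-\beta}\!\int\phi(u)\,\bar y_1(t+wu)\,du,\qquad Z_{2n}(\phi)=w^{-\beta}\!\int\phi(u)\,\bar y_2(\hat p(t+wu))\,du. \tag{4}
$$

A *correction* $F(Z_n)$ is a bounded continuous function of finitely many variables $Z_{1n}(\phi)$, $\phi\in\mathcal D_\ell$, and $Z_{2n}(\phi)$, $\phi\in\mathcal D_{\ell'}$. When $\gamma<\beta$, only $Z_{1n}$ is used. The vanishing moments remove the leading random part of the registration error.

The best correction depends on a vector $\vartheta$, which is $(I_1,I_2)$ if $\gamma>\beta$, $(I_1,I_2,\rho)$ if $\gamma=\beta$, and $I_1$ if $\gamma<\beta$. Let $N_1$ and $\hat\sigma_1^2$ be the number and sample variance of the responses with $|t_i-t|\le w$. Define $N_2$ and $\hat\sigma_2^2$ likewise from those with $|s_j-\hat z_0|\le w$. Form $\hat\vartheta$ from

$$
\hat I_1=\frac{N_1}{2nw\hat\sigma_1^2},\qquad \hat I_2=\frac{N_2\,\hat p'(t)}{2nw\hat\sigma_2^2},\qquad \hat\rho=\frac{R\,|\hat m_1(t+w)-\hat m_1(t)|}{w\,\hat p'(t)}.
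$$

Our estimator is the finite sum

$$
\hat m(t)=\hat m_1(t)+w^\beta\sum_i\omega_i(\hat\vartheta)F_i(Z_n), \tag{5}
$$

where the $F_i$ are corrections and the $\omega_i$ are continuous functions with values in $[0,1]$. The sum is set to zero if $\hat\vartheta$ is undefined.

In Section 4 we characterize the consistency of (2) and establish the efficiency of (5). Section 5 gives an explicit estimator and interprets the results, and Section 6 contains some concluding remarks. Proofs are in the Appendix.

## 4 Large sample results

### 4.1 Consistency of the pooled estimator

Let $\delta_n\to0$ be positive numbers. A *$\delta_n$-registration* is a sequence of random nondecreasing functions $\hat g_n$ such that $P(\sup_{[c,d]}|\hat g_n-g_0|\le\delta_n)\to1$. It may be discontinuous, and it may depend on the data in any manner. Let $k_n=\lceil nh_n\rceil$, and let $S_k$ be a sum of $k$ independent copies of $\epsilon_{21}$.

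**Theorem 4.1.** *Assume the following.*

- **A1** *Each of $f_1,f_2$ is bounded, and is continuous and positive inside its interval.*
- **A2** *$m$ is bounded and continuous.*
- **A3** *$g_0$ has a continuous positive derivative.*
- **A4** *$K$ is a bounded symmetric probability density that is nonincreasing on $[0,\infty)$.*
- **A5** *$h_n\to0$ and $nh_n\to\infty$.*

*Consider the condition*

$$
\frac{\delta_n}{h_n}\,P(|S_{k_n}|>xk_n)\to0\quad\text{for every }x>0. \tag{6}
$$

*(a) If (6) holds, then $m_{n,\hat g_n}(t)\to m(t)$ in probability for every $t\in(a,b)$ and every $\delta_n$-registration. If (6) fails and $t\in(a,b)\cap(g_0(c),g_0(d))$, this convergence fails for some $\delta_n$-registration.*

*(b) If $\epsilon_{21}$ has a finite moment generating function near zero, then (6) is equivalent to $\log(1+\delta_n/h_n)=o(nh_n)$.*

*(c) Condition (6) holds for all centred error distributions with finite variance if and only if $\delta_n=O(nh_n^2)$.*

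Every uniformly consistent monotone estimator of $g_0$ is a $\delta_n$-registration for some $\delta_n\to0$. Hence any such estimator may be used when $nh_n^2$ stays away from zero, as it does for the usual choice $h_n\asymp n^{-1/5}$. Assumption A4 asks for unimodality where BS ask for differentiability. The logarithm in (b) has the same origin as in the law of Erdős and Rényi (1970).

### 4.2 Exact improvement due to additional data

Fix $B>1$ and a closed interval $J\subset(a,b)$ centred at $t$, and put $\tau=|J|/(8B)$. Let $\mathcal P$ consist of the pairs $(m,g)$ in which $m$ is continuous with $\sup|m|\le B$, $g$ is an increasing homeomorphism of $\mathbb R$ with inverse $\psi$, and, on $J$,

$$
[m]_\beta\le L,\quad[\psi]_\gamma\le R,\quad \tfrac1B\le|m'|\le B,\quad \tfrac1B\le\psi'\le B,\quad c+\tfrac1B\le\psi\le d-\tfrac1B. \tag{7}
$$

A pair $(m_*,g_*)$ is *interior* if all these inequalities are strict. Its neighbourhood $\mathcal P_\delta$ consists of the pairs in $\mathcal P$ with $\sup|m-m_*|+\sup|\psi-\psi_*|\le\delta$.

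The answer is expressed through a Gaussian problem that does not involve $n$. One observes

$$
dY_1(u)=\theta(u)\,du+I_1^{-1/2}dW_1(u),\qquad dY_2(u)=\{\theta(u)+\eta(u)\}\,du+I_2^{-1/2}dW_2(u) \tag{8}
$$

on $\mathbb R$, where $W_1,W_2$ are independent two-sided Brownian motions and $Y_k(0)=0$. Define

$$
V=V(I_1,I_2,L,\rho)=\inf_T\ \sup_{[\theta]_\beta\le L,\ [\eta]_\beta\le\rho}E\{T(Y_1,Y_2)-\theta(0)\}^2. \tag{9}
$$

The infimum is over all measurable $T$, and $\rho=\infty$ allows any continuous $\eta$. Let $v(I_1,L)$ be the corresponding value when only $Y_1$ is observed. By rescaling (Lemma A.3),

$$
v(I,L)=c_\beta L^{2-2r}I^{-r},\qquad r=\frac{2\beta}{2\beta+1},\qquad 0<c_\beta<\infty. \tag{10}
$$

Write $V(m,g)$ for (9) evaluated at the quantities (3). Our main result is the following.

**Theorem 4.2.** *Let $\beta,\gamma>1$, and assume A1.*

*(a) Suppose that $\mathcal P'\subset\mathcal P$ and $\sup_{\mathcal P'}P(|\tilde s_n-g^{-1}(t)|>\tau)\to0$. For every $\varepsilon>0$, the $F_i$ and $\omega_i$ in (5) can be chosen so that*

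$$
\limsup_{n\to\infty}\ \sup_{(m,g)\in\mathcal P'}\Big[n^rE\{\hat m(t)-m(t)\}^2-V(m,g)\Big]\le\varepsilon. \tag{11}
$$

*The choice requires only $\varepsilon$, the constants defining $\mathcal P$, and positive lower and upper bounds for $I_1$ and $I_2$.*

*(b) Suppose that the errors are normal. At every interior pair,*

$$
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_\delta}\ n^rE\{T_n-m(t)\}^2=V(m_*,g_*), \tag{12}
$$

*where $T_n$ ranges over all estimators. The same holds with $\limsup$ in place of $\liminf$. The limit is $v(I_1,L)$ if the second data set is withheld, and $v(I_1+I_2,L)$ if $g$ is revealed.*

Part (a) needs only two moments of the errors. The preliminary estimator may use all the data, and no rate is required of it. For instance, $\tilde s_n=\inf\{s\in[c,d]:\hat g_n(s)\ge t\}$ is within $\tau$ of $g^{-1}(t)$ whenever $\sup_{[c,d]}|\hat g_n-g|<\tau/B$.

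The next theorem locates $V$ between the two benchmarks in (b).

**Theorem 4.3.** *(a) If $\rho=0$, then $V=v(I_1+I_2,L)$. If $\rho\ge L$, then $V=v(I_1,L)$.*

*(b) If $0<\rho<L$, then*

$$
v(I_1+I_2,L)<v\big(I_1+(1-\rho/L)^2I_2,\ L\big)\le V<v(I_1,L).
$$

*(c) If $0<\rho<L$, then $V\ge v(I_1,\rho)$, and $V\to v(I_1,\rho)$ as $I_2\to\infty$. Also, $V\to v(I_1+I_2,L)$ as $\rho\to0$.*

Thus ignorance of the transformation is free exactly when $\gamma>\beta$. The second data set lowers the minimax constant exactly when

$$
\gamma>\beta,\qquad\text{or}\qquad \gamma=\beta\ \text{ and }\ R\,|m'(t)|<L\,(g_0^{-1})'(t). \tag{13}
$$

The rescaling of a pointwise problem to a white noise model follows Low (1992) and Donoho and Low (1992). Our reduction to equivariant rules uses the diffuse-prior argument of Girshick and Savage (1951). The new ingredients are the reduction of an unknown time transformation to (8), and the threshold (13) for arbitrary nonlinear estimators.

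## 5 Some practical issues

### 5.1 An explicit estimator

The optimal corrections in (5) come from a minimax theorem and are not explicit. When $\gamma>\beta$, a simple formula achieves the variance reduction of correctly aligned pooling.

Choose $G_0,\dots,G_{\ell'}\in\mathcal D$ with $\int u^iG_j(u)\,du=1\{i=j\}$ for $i,j\le\ell'$. For $M\ge1$, put

$$
K^{(M)}(u)=\sum_{j\le\ell'}\Big(\int z^jK_0(z)\,dz\Big)M^{-j-1}G_j(u/M).
$$

Then $\phi_M=K_0-K^{(M)}$ belongs to $\mathcal D_{\ell'}$, and $\|K^{(M)}\|_2^2=O(1/M)$. With $\lambda=I_2/(I_1+I_2)$ and its plug-in estimate $\hat\lambda$, consider

$$
\hat m_1(t)+w^\beta\hat\lambda\{Z_{2n}(\phi_M)-Z_{1n}(\phi_M)\}.
$$

Under the hypothesis of Theorem 4.2(a), Lemma A.1 shows that every limit law of its error divided by $w^\beta$ is normal. The mean is the same as for $\hat m_1(t)$, and the variance is

$$
\frac{\|K_0-\lambda\phi_M\|_2^2}{I_1}+\frac{\lambda^2\|\phi_M\|_2^2}{I_2}=\frac{\|K_0\|_2^2}{I_1+I_2}+\frac{\lambda\|K^{(M)}\|_2^2}{I_1}.
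$$

The last term can be made arbitrarily small. For $\sigma_1=\sigma_2$, the first term on the right is the variance constant that BS obtain with $g_0$ known.

### 5.2 When the second data set is useful

Take $\beta=2$. If $g_0$ has three derivatives, as in Theorem 4.4 of BS, the second data set multiplies the minimax MSE by $(1+I_2/I_1)^{-4/5}$. This is about $0.57$ for equally informative records.

If one knows only that $|(g_0^{-1})''|\le R$, as in their Theorem 4.3, the gain disappears wherever the curve is steep enough to violate (13). Elsewhere the multiplier is at least $(\rho/L)^{2/5}$, however precise the second record may be.

## 6 Concluding remarks

We have characterized the consistency of pooling under monotone registration and found the exact first-order value of the second record.

The condition $m'(t)\ne0$ cannot simply be deleted from Theorem 4.2. Let $\theta\in\mathcal D$ be supported in $[-1,1]$, with $\theta(0)\ne0$ and $[\theta]_\beta\le L$, and take $m=w^\beta\theta((\cdot-t)/w)$. The pairs $(m,g)$ and $(m(\cdot-2w),g+2w)$ give the second data set the same distribution. For normal errors, the two-point bound then gives a positive lower bound on the normalized risk that is free of $I_2$, even when only a translation is unknown.

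We have not determined the exact constant at stationary points of $m$, nor treated unknown $\beta,\gamma,L,R$. We also have no closed form for $c_\beta$, or for $V$ when $0<\rho<L$. Bounds on the one-sample minimax constant for $\beta\le2$ are given by Young (2026).

## A Appendix: Proofs of theoretical results

The letter $C$ denotes constants that do not depend on $n$ or on the pair in $\mathcal P$.

**Proof of Theorem 2.1.** Call $j$ exceptional if $|s_j-1/2|\le1/\log n$ and $y_{2j}>n^{1/4}$. This has probability of order $n^{-3/4}/\log n$, so an exceptional index exists with probability tending to one. Let $j^*$ be the first such index, and put $\hat g_n(s)=s+1/2-s_{j^*}$. If there is none, use the identity.

Given $j^*$ and its observation, every other observation has either its original law or that law conditioned on an event of probability at least $1/2$. The other observations therefore contribute $O_P(nh_n)=O_P(n^{1/5})$ to both the numerator and the denominator of (2). Observation $j^*$ contributes more than $K(0)n^{1/4}$ to the numerator and $K(0)$ to the denominator. The ratio thus tends to infinity. $\square$

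**Proof of Theorem 4.1.** Write $h,\delta,k$ for $h_n,\delta_n,k_n$. Put $x_j=g_0(s_j)$, which has a bounded density, and $a_j=K((t-\hat g_n(s_j))/h)$. Let $D_1$ and $D_2=\sum a_j$ be the two sums in the denominator of (2). Dominated convergence and Chebyshev's inequality give

$$
\frac{D_1}{nh}\xrightarrow{P}\xi f_1(t)>0,\qquad\sum_iK\Big(\frac{t-t_i}h\Big)\{y_{1i}-m(t)\}=o_P(nh). \tag{14}
$$

A *run* is a set of indices that are consecutive when the $x_j$ are ordered.

*Sufficiency in (a).* By the weak law, (6) remains true if $\delta$ is replaced by $\max(\delta,h)$. We may therefore assume that $\delta\ge h$, and work on the event $\sup|\hat g_n-g_0|\le\delta$.

For fixed $\varepsilon>0$, the points with $|x_j-t|>\varepsilon$ eventually have total weight at most $nK(\varepsilon/(2h))$. This is $o(nh)$, because A4 implies $uK(u)\to0$ as $u\to\infty$. By A2 and (14),

$$
\sum_ja_j|m(x_j)-m(t)|\big/(D_1+D_2)\xrightarrow{P}0.
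$$

It remains to control $\sum a_j\epsilon_{2j}$. Relabel the errors in the order of the $x_j$, with positive labels to the right of $t$ and the remaining labels to the left. Extend them to a doubly infinite i.i.d. sequence independent of the times, and cut this sequence into blocks of length $k$. Fix $x>0$. For a suitable $C\ge1$ not depending on $x$, the following hold with probability tending to one.

1. For all $z\ge h$, at most $Cnz$ points satisfy $|x_j-t|\le z$. This follows from Chebyshev's inequality at $z=2^ih$, the failure probabilities summing to $O(1/(nh))$.
2. In each of the $O(\delta/h)$ blocks meeting $[-2Cn\delta,2Cn\delta]$, all initial partial sums are at most $2xk$ in absolute value. Indeed, Ottaviani's inequality gives $P(\max_{i\le k}|S_i|>2xk)\le2P(|S_k|>xk)$ for large $k$, and (6) applies.
3. For all $M\ge k$, every sum over consecutive labels in $[-M,M]$ is at most $xM$ in absolute value. This follows from the strong law.

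For $0<y<K(0)$, the set $\{K>y\}$ is a symmetric interval. Its half-length $u(y)$ satisfies $\int u(y)\,dy=1/2$. Since $\hat g_n$ is monotone, $A_y=\{j:a_j>y\}$ is a run, and its members satisfy $|x_j-t|\le\delta+hu(y)$.

If $hu(y)\le\delta$, the run lies within the blocks of item 2. It meets at most $|A_y|/k+2$ of them, and each contributes at most $4xk$. If $hu(y)>\delta$, item 3 applies with $M=2Cnhu(y)$. In both cases,

$$
\Big|\sum_{j\in A_y}\epsilon_{2j}\Big|\le4x|A_y|+8xk+2Cxnh\,u(y).
$$

Integration over $y$ gives $|\sum a_j\epsilon_{2j}|\le x\{4D_2+8kK(0)+Cnh\}$. Divide by $D_1+D_2$, use (14), and let $x\downarrow0$.

*Necessity in (a).* For some $x>0$, the left side of (6) stays away from zero along a subsequence. The weak law forces $\delta/h\to\infty$ along it. The density of $x_j$ is positive and continuous at $t$. Hence, with probability tending to one, the points with $|x_j-t|\le\delta/4$ contain a number of order $\delta/h$ of disjoint runs of length $k$. With probability bounded away from zero, one of these has an error sum exceeding $xk$ in absolute value.

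Take the first such run. Let $\hat g_n$ equal $t$ on the interval spanned by its $s_j$, $g_0-\delta/2$ to the left, and $g_0+\delta/2$ to the right. If there is no such run, let $\hat g_n=g_0$. This is a $\delta_n$-registration.

When the run exists, points outside it satisfy $|\hat g_n(s_j)-t|\ge\max(\delta/4,|x_j-t|)$. Their contribution to $\sum a_j(1+|y_{2j}|)$ is thus bounded by a variable with mean at most

$$
Cnh\int K\big(\max\{\delta/(4h),|u|\}\big)\,du=o(k).
$$

Consequently $m_{n,\hat g_n}(t)-m(t)$ has numerator at least $\{xK(0)-o_P(1)\}k$ in absolute value, and denominator at most $\{f_1(t)+K(0)+o_P(1)\}k$. Consistency fails.

*Part (b).* Chernoff's bound gives sufficiency. By Cramér's theorem, $\liminf k^{-1}\log P(S_k>xk)\ge-\Lambda(2x)$, where the rate function satisfies $\Lambda(z)\to0$ as $z\to0$. If $k^{-1}\log(1+\delta/h)$ stays away from zero along a subsequence, (6) therefore fails for small $x$.

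*Part (c).* The variables $S_k^2/k$ are uniformly integrable, since they converge in law to a limit with the same mean. Hence $P(|S_k|>xk)=o(1/k)$, which gives sufficiency.

Conversely, suppose that $q_n=\delta_n/(h_nk_n)$ is unbounded. Choose a subsequence with $k_n$ strictly increasing and $\sum1/q_n\le1$. Let the error be symmetric, with $P(|\epsilon|=2k_n)=1/(q_nk_n^2)$ along this subsequence and the remaining mass at $\pm1$. Its variance is at most $5$. By Lévy's inequality,

$$
P(|S_{k_n}|>k_n)\ge\tfrac12P\Big(\max_{j\le k_n}|\epsilon_j|>k_n\Big)\ge\frac1{4q_nk_n}=\frac{h_n}{4\delta_n}.
$$

Thus (6) fails. $\square$

For the remaining proofs, let $H(L)=\{\theta:[\theta]_\beta\le L\text{ on }\mathbb R\}$. Let $H_0(L)$ be its subset with $\theta(0)=\dots=\theta^{(\ell)}(0)=0$. By the Arzelà–Ascoli theorem, $H_0(L)$ is compact for locally uniform convergence. For finite $\rho$, put $\Theta_0=H_0(L)\times H_0(\rho)$.

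Write $Y_k(\phi)=\int\phi\,dY_k$. A *simple rule* in (8) is $Y_1(K_0)+F(Y)$, where $F$ is a correction with $Y_k$ in place of $Z_{kn}$. Its risk is unchanged when polynomials of degree at most $\ell$ are added to $\theta$ and $\eta$. By dominated convergence, the risk is jointly continuous in $(\theta,\eta,I_1,I_2)$.

**Proof of Theorem 4.2.** We use Lemmas A.1–A.4, which are proved below.

*Part (a).* Let $\Xi$ be a compact set of vectors with positive coordinates that contains $\vartheta(m,g)$ for every pair in $\mathcal P$. The maximum risk of a simple rule over $\Theta_0$ is continuous in $\vartheta$. To see this, write $\eta=\rho\eta_1$ with $\eta_1\in H_0(1)$, so that the maximum is over a fixed compact set. The value $V$ is also continuous, by Lemma A.3. When $\gamma<\beta$, we use the one-sample versions of these statements, since then $V=v(I_1,L)$ by Theorem 4.3(a).

By Lemma A.2(a) and compactness, $\Xi$ has a finite open cover $\{O_i\}$ with simple rules $T_i=Y_1(K_0)+F_i(Y)$ whose maximum risks are at most $V+\varepsilon$ on $O_i$. Choose continuous $\omega_i$, with values in $[0,1]$, that vanish outside $O_i$ and sum to one on $\Xi$.

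Take any sequence of pairs in $\mathcal P'$. By Lemma A.1, every subsequence has a further subsequence along which $\vartheta(m,g)\to\vartheta$ and

$$
w^{-\beta}\{\hat m(t)-m(t)\}\xrightarrow{d}\sum_i\omega_i(\vartheta)T_i.
$$

The limit is computed at a parameter with $\theta(0)=0$. The squares on the left are uniformly integrable, by that lemma and the boundedness of the $F_i$. By convexity, the second moment on the right is at most $V+\varepsilon$. Since $w^{-2\beta}=n^r$ and $V$ is continuous, (11) follows.

*Upper bound in (b).* For $\delta\le\tau$, apply (a) to $\mathcal P_\delta$ with the constant $\tilde s_n=\psi_*(t)$. The derivatives $m'$ and $\psi'$ are equicontinuous on $J$. Hence $\vartheta(m,g)\to\vartheta(m_*,g_*)$ uniformly on $\mathcal P_\delta$ as $\delta\downarrow0$, and the upper bound follows.

*Lower bound in (b).* Fix $\delta,\varepsilon>0$, and evaluate (3) and $s_0$ at $(m_*,g_*)$. If $\gamma<\beta$, replace $\rho$ by $L$, which leaves $V$ unchanged. Lemma A.2(c) gives compactly supported pairs $(\theta_i,\eta_i)\in H(L)\times H(\rho)$, finite in number, and prior weights $\pi_i$ with Bayes risk at least $V-\varepsilon$. We embed these pairs in $\mathcal P_\delta$.

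Let $Q$ be the Taylor polynomial of degree $\ell$ of $m_*$ at $t$. With $\chi$ from Lemma A.4, put

$$
\bar m=Q+\{1-\chi((\cdot-t)/M)\}(m_*-Q).
$$

We can choose $\chi$ so that $[\bar m]_\beta<L$ on $J$ for every $M$. The function $\bar m$ equals $Q$ near $t$, and $\bar m-m_*$ and its derivative tend uniformly to zero as $M\downarrow0$. If $\gamma=\beta$, construct $\bar\psi$ from $\psi_*$ in the same way. Otherwise put $\bar\psi=\psi_*$. For a small fixed $M$, the resulting pair is interior and lies in $\mathcal P_{\delta/2}$. Its values and first derivatives at $t$ are those of the original pair.

Put $\bar\mu=\bar m\circ\bar\psi^{-1}$, $\kappa=\bar\psi'(t)$ and $\nu=\bar\mu'(s_0)=\bar m'(t)/\kappa$. Define

$$
m_{ni}(x)=\bar m(x)+w^\beta\theta_i\Big(\frac{x-t}w\Big),\qquad\psi_{ni}(x)=\bar\psi(x)-\frac{w^\beta}{\nu}\,\eta_i\Big(\frac{x-t}w\Big).
$$

For large $n$ we have $[m_{ni}]_\beta\le L$ on $J$. Consider the Hölder quotient at two points. If both lie in the interval where $\bar m=Q$, it is at most $[\theta_i]_\beta$. If both lie outside the support of the perturbation, it is at most $[\bar m]_\beta$. Otherwise the distance between them is bounded below, and the quotient is at most $[\bar m]_\beta+O(w^{\beta-\ell})$.

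The same argument gives $[\psi_{ni}]_\gamma\le R$ when $\gamma=\beta$, because $\rho/|\nu|=R$. When $\gamma<\beta$, the perturbation of $\bar\psi$ has $\gamma$-seminorm $O(w^{\beta-\gamma})$. When $\gamma>\beta$, it is zero, because a compactly supported member of $H(0)$ vanishes. Both perturbations and their first derivatives tend uniformly to zero. Thus all the pairs eventually lie in $\mathcal P_\delta$.

Let $\mu_{ni}=m_{ni}\circ\psi_{ni}^{-1}$. At $s=\psi_{ni}(x)$, with $x=t+wu$, the mean value theorem gives

$$
\mu_{ni}(s)-\bar\mu(s)=w^\beta\theta_i(u)+\bar\mu(\bar\psi(x))-\bar\mu(\psi_{ni}(x))=w^\beta\{\theta_i(u)+\eta_i(u)(1+o(1))\}.
$$

Also $s=s_0+w(\kappa u+o(1))$ for bounded $u$. Hence the functions $w^{-\beta}(\mu_{ni}-\bar\mu)(s_0+wz)$ have a common compact support and converge uniformly to $(\theta_i+\eta_i)(z/\kappa)$.

Under the unperturbed pair, and given the times, the log likelihood ratios of the perturbed pairs are jointly normal. Their means are minus half their variances. Since $nw^{2\beta+1}=1$ and $nw\to\infty$, their covariances converge in probability to

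$$
I_1\int\theta_i\theta_j+I_2\int(\theta_i+\eta_i)(\theta_j+\eta_j).
$$

The vector of likelihood ratios therefore converges in law to that of (8), taken relative to zero drift.

The Bayes risk for $w^{-\beta}\{m_{ni}(t)-\bar m(t)\}=\theta_i(0)$ is the expectation, at this vector, of

$$
\Phi(x)=\min_{z\in\mathbb R}\sum_i\pi_ix_i\{z-\theta_i(0)\}^2.
$$

The function $\Phi$ is continuous and nonnegative. The lower limit of the Bayes risks is thus at least $V-\varepsilon$, which proves (12).

*The benchmarks.* If the second data set is withheld, delete it and $Y_2$ from both arguments. If $g$ is revealed, use the lower bound with $\rho=0$ and $\bar\psi=\psi_*$, which does not perturb $g$. For the upper bound, replace the $s_j$ by $g(s_j)$ and take $\hat p$ to be the identity, with $\hat z_0=t$. The new design densities are equicontinuous and bounded away from zero and infinity on $J$. The proof of (a) then applies with $\eta=0$, and Theorem 4.3(a) identifies the value. $\square$

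**Lemma A.1.** *Assume the hypotheses of Theorem 4.2(a), and let $\gamma\ge\beta$. Every sequence of pairs in $\mathcal P'$ has a subsequence along which the following hold, with $X_n=w^{-\beta}\{\hat m_1(t)-m(t)\}$.*

*(a) $\vartheta(m,g)$ converges to some $\vartheta$, and $\hat\vartheta\to\vartheta$ in probability.*

*(b) For some $(\theta,\eta)\in\Theta_0$, the variable $X_n$ and any finite collection of the $Z_{1n}(\phi)$, $\phi\in\mathcal D_\ell$, and $Z_{2n}(\phi)$, $\phi\in\mathcal D_{\ell'}$, converge jointly in law to $Y_1(K_0)$ and the corresponding $Y_k(\phi)$.*

*(c) The $X_n^2$ are uniformly integrable.*

*If $\gamma<\beta$, the assertions about the first data set remain true.*

**Proof.** We suppress the dependence of $m,\psi,s_0$ and $\mu=m\circ g$ on $n$. By (7), the Taylor polynomials of $m$ and $\psi$, of degrees $\ell$ and $\ell'$, are uniformly bounded on $J$. So are the derivatives up to these orders. It follows that $m',\psi',\mu'$ are equicontinuous. Moreover, $B^{-2}\le|\mu'|\le B^2$ on $\psi(J)\supset[s_0-4\tau,s_0+4\tau]$. If $\gamma\ge\beta$, the chain rule also gives $[\mu]_\beta\le C$ there.

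Pass to a subsequence along which $s_0$, $m'(t)$ and $\psi'(t)$ converge, the last to $\kappa$. Then $\vartheta(m,g)$ converges.

*Step 1: the noise.* Let $E_n$ be the event that every bin meeting $J$ in the first data set, or $\psi(J)$ in the second, has a count within a factor $1\pm n^{-1/8}$ of its expectation. These expectations are of order $n^{1/2}$, so $P(E_n^c)\le Cn^{1/2}\exp(-n^{1/4}/C)$ by Chernoff's bound.

Let $e_k$ be the step function of bin averages of the errors. On $E_n$, we have $\bar y_1=m+e_1+O(n^{-1/2})$ near $t$, and $\bar y_2=\mu+e_2+O(n^{-1/2})$ within $7\tau/2$ of $s_0$. Note that $n^{-1/2}=o(w^\beta)$. Put

$$
U_1(u)=w^{-\beta}\int_0^ue_1(t+wz)\,dz,\qquad U_2(u)=w^{-\beta}\int_0^ue_2(s_0+wz)\,dz.
$$

Given times in $E_n$, the bin averages are independent, with variances $O(n^{-1/2})$. In the ranges just described, it follows that

$$
E\big[\{U_k(u)-U_k(u')\}^2\mid\text{times}\big]\le C|u-u'|. \tag{15}
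$$

For $\phi\in\mathcal D$, the integral $\int\phi\,dU_k$ is linear in the errors, with coefficients $O(w^\beta)$. If $N_A$ is the count in bin $A$, its conditional variance for $k=1$ is

$$
\sigma_1^2w^{-2\beta-2}\sum_AN_A^{-1}\Big\{\int_A\phi\Big(\frac{x-t}w\Big)dx\Big\}^2\to\frac{\|\phi\|_2^2}{I_1},
$$

uniformly on $E_n$. For $k=2$ the limit is $\kappa\|\phi\|_2^2/I_2$. By the Lindeberg theorem and the Cramér–Wold device, finite collections of these integrals converge jointly to those of two independent white noises with these variances.

*Step 2: the first data set.* Let $Q$ be the Taylor polynomial of degree $\ell$ of $m$ at $t$. Along a further subsequence, $\theta_n(u)=w^{-\beta}(m-Q)(t+wu)$ converges locally uniformly to some $\theta\in H_0(L)$. On $E_n$, the moment conditions give

$$
X_n=\int K_0\theta_n+\int K_0\,dU_1+o(1),\qquad Z_{1n}(\phi)=\int\phi\,\theta_n+\int\phi\,dU_1+o(1).
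$$

Both the law and the second moment of $X_n1_{E_n}$ converge to those of $Y_1(K_0)$. In addition, $E(X_n^2;E_n^c)\le Cw^{-2\beta}P(E_n^c)\to0$. This proves (c).

*Step 3: the registration.* Work on $E_n\cap\{|\tilde s_n-s_0|\le\tau\}$. For an integer $i$ and $z\in[i,i+1]$ with $|wz|\le3\tau$, Taylor's theorem and integration by parts give

$$
w^{-\beta}|(\hat m_2-\mu)(s_0+wz)|\le C+C\int_{i-1}^{i+2}|U_2(u)-U_2(i)|\,du.
$$

By (15), the right side has a bounded second moment on $E_n$. Since $\sum_i(1+|i|)^{-2}<\infty$, there is a variable $\Gamma_n=O_P(1)$ such that

$$
|\hat m_2(s)-\mu(s)|\le\Gamma_n\big(w^\beta+w^{\beta-1}|s-s_0|\big)\quad\text{for all }|s-s_0|\le3\tau. \tag{16}
$$

The search interval lies in this range, and eventually contains $z_j=\psi(t+jw)=s_0+O(w)$. Also $\hat m_1(t+jw)=\mu(z_j)+O_P(w^\beta)$. The minimizing property of $\hat z_j$ and (16) yield

$$
B^{-2}|\hat z_j-z_j|\le|\mu(\hat z_j)-\mu(z_j)|\le O_P(w^\beta)+\Gamma_nw^{\beta-1}|\hat z_j-z_j|.
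$$

As $\beta>1$, we obtain $\hat z_j-z_j=O_P(w^\beta)$. Now compare $\hat p$ with the Taylor polynomial of degree $\ell$ of $\psi$. As a polynomial in $u=(x-t)/w$, their difference is $O_P(w^\beta)$ at $u=0,\dots,\ell$, so its coefficients are $O_P(w^\beta)$. Consequently, uniformly for bounded $u$,

$$
(\hat p-\psi)(t+wu)=O_P(w^\beta),\qquad\hat q(u):=\frac{\hat p(t+wu)-s_0}{w}\xrightarrow{P}\kappa u. \tag{17}
$$

The second convergence also holds for all derivatives.

*Step 4: the second data set.* By (17) and the equicontinuity of $\mu'$,

$$
\mu(\hat p(x))=m(x)+\mu'(s_0)\{\hat p(x)-\psi(x)\}+o_P(w^\beta)
$$

uniformly for $x=t+wu$ with $u$ bounded. Let $\tilde Q$ be the Taylor polynomial of degree $\ell'$ of $\psi$ at $t$, and put

$$
\eta_n(u)=-w^{-\beta}\mu'(s_0)(\psi-\tilde Q)(t+wu).
$$

If $\gamma=\beta$, then $[\eta_n]_\beta\le R|\mu'(s_0)|\to\rho$. If $\gamma>\beta$, then $|\eta_n(u)|\le Cw^{\gamma-\beta}|u|^\gamma\to0$. In either case, a subsequence converges locally uniformly to some $\eta\in H_0(\rho)$.

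A function $\phi\in\mathcal D_{\ell'}$ annihilates $Q$, $\tilde Q$ and the random polynomial $\hat p$. The signal part of $Z_{2n}(\phi)$ is therefore $\int\phi(\theta+\eta)+o_P(1)$.

With probability tending to one, $\hat q'>0$ on a fixed interval containing the support of $\phi$. After a change of variables, the noise part of $Z_{2n}(\phi)$ is $\int\hat\phi\,dU_2$, where $\hat\phi=(\phi/\hat q')\circ\hat q^{-1}$. By (17), $\hat\phi$ and its derivative converge uniformly in probability to $\phi_\kappa=\kappa^{-1}\phi(\cdot/\kappa)$ and its derivative. With probability tending to one their supports lie in a fixed interval $[-M,M]$. Then, by (15),

$$
\Big|\int(\hat\phi-\phi_\kappa)\,dU_2\Big|\le\|\hat\phi'-\phi_\kappa'\|_\infty\int_{-M}^M|U_2|=o_P(1).
$$

Since $\kappa\|\phi_\kappa\|_2^2=\|\phi\|_2^2$, Steps 1 and 2 now give (b).

*Step 5: the estimated parameters.* We have $\hat p'(t)\to\kappa$ and $\{\hat m_1(t+w)-\hat m_1(t)\}/w-m'(t)\to0$ in probability. The weak law applies to the counts and sample variances in the windows centred at $t$ and $s_0$. Since $\hat z_0-s_0=o_P(w)$, the window centred at $\hat z_0$ lies, with probability tending to one, between those of half-lengths $(1\pm\varepsilon)w$ centred at $s_0$. The sum of $1+y_{2j}^2$ over the difference of these two windows has mean at most $C\varepsilon nw$. Letting $\varepsilon\downarrow0$ proves (a). $\square$

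**Lemma A.2.** *Let $0\le\rho<\infty$ and $\ell'\ge\ell$, with $\ell'=\ell$ if $\rho>0$. Let $\mathcal I_1$ and $\mathcal I_2$ be the $\sigma$-fields generated by $\{Y_1(\phi):\phi\in\mathcal D_\ell\}$ and $\{Y_2(\phi):\phi\in\mathcal D_{\ell'}\}$. Then $V$ equals each of the following:*

*(a) the infimum over simple rules of the maximum risk on $\Theta_0$;*

*(b) $E_\pi\operatorname{Var}\{Y_1(K_0)\mid\mathcal I_1,\mathcal I_2\}$, for some prior $\pi$ on $\Theta_0$;*

*(c) the supremum of the Bayes risks of priors on finitely many compactly supported pairs in $H(L)\times H(\rho)$.*

*The same holds for $v(I_1,L)$ when $Y_2$ and $\eta$ are deleted.*

**Proof.** Denote the quantities in (a) and (c) by $V^+$ and $V^-$. A Bayes risk cannot exceed the minimax risk, and the risk of a simple rule is invariant under polynomial shifts. Hence $V^-\le V\le V^+$.

We use the following case of the theorem of Fan (1953). Suppose a real function on the product of a convex set and a compact convex set is convex in its first argument, and continuous and affine in its second. Then its $\inf\max$ equals its $\max\inf$. Apply this to the integrated risk, as a function of a simple rule and a prior on $\Theta_0$. We obtain a prior $\pi$ with

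$$
V^+=\inf_FE_\pi\{Y_1(K_0)+F(Y)\}^2.
$$

Corrections are dense in $L^2(\mathcal I_1\vee\mathcal I_2)$, so $V^+$ equals the expression in (b).

It remains to prove $V^+\le V^-$, which we do by modifying $\pi$ in four steps. We use two elementary facts about Bayes risks under squared error.

- (i) Changing the target changes the square root of the Bayes risk by at most the $L^2$ distance between the targets.
- (ii) For targets bounded by $M$, changing the joint law of target and data by $z$ in total variation changes the Bayes risk by at most $4M^2z$.

*Step 1: diffuse polynomials.* Let $Y^0$ be the data under $\pi$, and put $D=Y_1^0(K_0)$. Add polynomials of degrees $\ell$ and $\ell'$ to the two drifts. Let their coefficient vector $p$ be uniform on $[-N,N]^{\ell+\ell'+2}$, independently of everything else.

For each of the two processes, choose members of $\mathcal D$ dual to the relevant monomials. For the constant monomial in the first process, choose $K_0$. Let $A(Y)$ be the vector of the corresponding linear statistics. Every test function is a linear combination of these duals plus a member of $\mathcal D_\ell$ or $\mathcal D_{\ell'}$, respectively. Observing $Y$ is therefore equivalent to observing $\mathcal I_1$, $\mathcal I_2$ and $A(Y)=A(Y^0)+p$.

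The variables generating $\mathcal I_1$ and $\mathcal I_2$ are unaffected by $p$, and $\theta(0)=Y_1(K_0)-D$. Thus the Bayes risk is

$$
E\operatorname{Var}\{D\mid\mathcal I_1,\mathcal I_2,A(Y^0)+p\}.
$$

The total variation distance between the laws of $(Y^0,A(Y^0)+p)$ and $(Y^0,p)$ is at most $E\min\{1,\|A(Y^0)\|_1/(2N)\}$, which tends to zero. Truncating $D$ and using (i) and (ii), we see that the Bayes risk tends to $V^+$. Fix $N$ so that it is at least $V^+-\varepsilon$.

*Step 2: the case $\rho=0$.* Here $\eta$ is now a polynomial. Almost surely, $(Y_2-Y_1)(u)=\int_0^u\eta+o(u)$ as $u\to\infty$, so the data determine $\eta$. Subtracting it produces data with the same $\theta$ and with $\eta=0$. Replacing $\eta$ by zero therefore cannot lower the Bayes risk. We make this replacement when $\rho=0$.

*Step 3: compact supports.* Let $\chi_M=\chi(\cdot/M)$, with $\chi$ from Lemma A.4. For $j\le\ell$, we have $[u^j\chi_M]_\beta=O(M^{j-\beta})\to0$ as $M\to\infty$. For large $M$, every pair in the support of the prior thus satisfies

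$$
[\chi_M\theta]_\beta\le(1+2\varepsilon)L,\qquad[\chi_M\eta]_\beta\le(1+2\varepsilon)\rho.
$$

Multiply both functions by $\tilde\chi=\chi_M/(1+2\varepsilon)$. Data from the new pair can be simulated from the old data as

$$
\tilde\chi\,dY_k+(1-\tilde\chi^2)^{1/2}I_k^{-1/2}\,dW_k',
$$

with fresh Brownian motions $W_k'$. The target is divided by $1+2\varepsilon$. The new Bayes risk is therefore at least $(V^+-\varepsilon)/(1+2\varepsilon)^2$.

*Step 4: finitely many pairs.* The pairs now lie in $H(L)\times H(\rho)$, vanish outside a common bounded interval, and form a compact set in the uniform norm. Map each to a nearest member of a finite net of this set. As the net is refined, the changes in the target and in the law of the data, in total variation, tend uniformly to zero. By (i) and (ii), so does the change in the Bayes risk.

Letting $\varepsilon\downarrow0$ gives $V^-\ge V^+$. The one-sample proof is obtained by omitting $Y_2$, $\eta$ and Step 2. $\square$

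**Lemma A.3.** *Formula (10) holds. The value $V$ is continuous in $(I_1,I_2,\rho)\in(0,\infty)^3$, and in $(I_1,I_2)$ when $\rho=0$.*

**Proof.** For $x,z>0$, the invertible map $Y_k\mapsto xz\,Y_k(\cdot/z)$ transforms $(\theta,\eta)$ into $x(\theta,\eta)(\cdot/z)$. It multiplies $L$ and $\rho$ by $xz^{-\beta}$, divides each $I_k$ by $x^2z$, and multiplies the risk by $x^2$. Hence, for all $p,q>0$,

$$
V(pI_1,pI_2,qL,q\rho)=p^{-r}q^{2-2r}V(I_1,I_2,L,\rho),
$$

and likewise for $v$. The rule $Y_1(K_0)$ shows that $c_\beta<\infty$. A prior on zero and one compactly supported function that is non-zero at the origin shows that $c_\beta>0$.

The value $V$ is nondecreasing in $L$ and $\rho$. It is nonincreasing in each $I_k$, since noise can be added and randomization does not help under convex loss. Changing each of $I_1,I_2,\rho$ by a factor in $[1/q,q]$ therefore changes $V$ by a factor of at most $q^{2-r}$. This proves continuity. $\square$

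**Lemma A.4.** *For every $\varepsilon>0$ there is $\chi\in\mathcal D$, with $0\le\chi\le1$ and $\chi=1$ near zero, having the following property. If $f$ is defined on an interval containing zero and $f(0)=\dots=f^{(\ell)}(0)=0$, then, for every $M>0$, both $\chi(\cdot/M)f$ and $\{1-\chi(\cdot/M)\}f$ have $\beta$-seminorm at most $(1+\varepsilon)[f]_\beta$.*

**Proof.** We use a logarithmic cut-off. Let $\chi_0$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For small $z>0$, put $\chi(u)=\chi_0(z\log|u|)$. Each multiplier $k$ in the statement is even and satisfies $|k^{(j)}(u)|\le Cz|u|^{-j}$ for $1\le j\le\ell+1$.

We may assume $[f]_\beta=1$, so that $|f^{(j)}(u)|\le|u|^{\beta-j}$ for $j\le\ell$. Put $\alpha=\beta-\ell$. By Leibniz's rule, $(kf)^{(\ell)}=kf^{(\ell)}+e$, where $|e'(u)|\le Cz|u|^{\alpha-1}$. Hence $|e(x)-e(y)|\le Cz|x-y|^\alpha$. For $|y|\le|x|$,

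$$
|k(x)f^{(\ell)}(x)-k(y)f^{(\ell)}(y)|\le|x-y|^\alpha+Cz|y|^\alpha\log\Big(1+\frac{|x-y|}{|y|}\Big)\le(1+Cz)|x-y|^\alpha.
$$

Here we used $\log(1+u)\le u^\alpha/\alpha$, and the logarithmic term is absent when $y=0$. Taking $z$ small completes the proof. $\square$

**Proof of Theorem 4.3.** Ignoring $Y_2$ gives $V\le v(I_1,L)$. For $0\le z\le\min(1,\rho/L)$, consider the submodel $\eta=-z\theta$, and put $I_z=I_1+(1-z)^2I_2$. The process $\{I_1Y_1+(1-z)I_2Y_2\}/I_z$ has drift $\theta$ and noise level $I_z^{-1/2}$. The process $Y_2-(1-z)Y_1$ is independent pure noise, and the two together determine the data. The submodel thus has value $v(I_z,L)$, so $V\ge v(I_z,L)$.

This proves (a) for $\rho\ge L$, and the lower bounds in (b). If $\rho=0$, all the priors in Lemma A.2(c) lie in the submodel with $z=0$. Hence $V=v(I_1+I_2,L)$.

We next prove the strict upper bound in (b). Let $0<\rho<L$, and suppose for contradiction that $V=v(I_1,L)$. Under the prior of Lemma A.2(b), put

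$$
D=Y_1(K_0),\qquad\Delta=D-E(D\mid\mathcal I_1),\qquad\zeta=\theta+\eta.
$$

By that lemma and its one-sample version,

$$
V=E\operatorname{Var}(D\mid\mathcal I_1,\mathcal I_2)\le E\Delta^2\le v(I_1,L).
$$

Equality holds throughout, and so $E(\Delta\mid\mathcal I_1,\mathcal I_2)=0$. Let $G\in\mathcal I_1$ and $\phi\in\mathcal D_\ell$. Since $W_2$ is independent of $(\theta,\eta,W_1)$,

$$
0=E\big[\Delta1_Ge^{\mathrm iY_2(\phi)}\big]=e^{-\|\phi\|_2^2/(2I_2)}\,E\big[\Delta1_Ge^{\mathrm i\int\phi\zeta}\big].
$$

The functionals $\zeta\mapsto\int\phi\zeta$, $\phi\in\mathcal D_\ell$, form a vector space. They are continuous and separate the points of the compact metric space $H_0(L+\rho)$, so they generate its Borel $\sigma$-field. Uniqueness of Fourier transforms of finite signed measures now gives $E(\Delta\mid\mathcal I_1,\zeta)=0$. Consequently,

$$
E(D-X)^2\ge E\Delta^2=v(I_1,L) \tag{18}
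$$

for every square-integrable $X$ measurable with respect to $\mathcal I_1$ and $\zeta$.

The process $Y_1(u)-\int_0^u\zeta$ has drift $-\eta\in H_0(\rho)$ and noise level $I_1^{-1/2}$. Any one-sample simple rule applied to it has the form $D-X$ with such an $X$. By Lemma A.2(a), its second moment can be made smaller than $v(I_1,\rho)+\varepsilon$ for any $\varepsilon>0$. Since $v(I_1,\rho)<v(I_1,L)$ by (10), this contradicts (18). Part (b) follows.

For (c), the submodel $\eta=-\theta$, $\theta\in H(\rho)$, gives $V\ge v(I_1,\rho)$. With $\lambda=I_2/(I_1+I_2)$, estimate $\theta(0)+\lambda\eta(0)$ from $(1-\lambda)Y_1+\lambda Y_2$, and estimate $\eta(0)$ from $Y_2-Y_1$. Minkowski's inequality gives

$$
V^{1/2}\le v(I_1+I_2,\ L+\lambda\rho)^{1/2}+\lambda\,v(\lambda I_1,\ \rho)^{1/2}.
$$

Together with (10) and the lower bounds already proved, this yields both limits. $\square$

## References

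Bhaumik, D. and Sengupta, D. (2017). Estimating historic movement of a climatological variable from a pair of misaligned data sets. arXiv:1712.07513. A later version appeared in *Environmental and Ecological Statistics*.

Bhaumik, D., Srivastava, R. and Sengupta, D. (2017). Feature sensitive curve registration by kernel matching. arXiv:1704.03127.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* 25, 2607–2625.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20, 944–970.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* 23, 103–111.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39, 42–47.

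Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 53–73.

Härdle, W. and Marron, J. S. (1990). Semiparametric comparison of regression curves. *Ann. Statist.* 18, 63–89.

Kneip, A. and Engel, J. (1995). Model estimation in nonlinear regression under shape invariance. *Ann. Statist.* 23, 551–570.

Low, M. G. (1992). Renormalization and white noise approximation for nonparametric functional estimation problems. *Ann. Statist.* 20, 545–554.

Lüthi, D. et al. (2008). High-resolution carbon dioxide concentration record 650,000–800,000 years before present. *Nature* 453, 379–382.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* 40, 1132–1170.

Petit, J. R. et al. (1999). Climate and atmospheric history of the past 420,000 years from the Vostok ice core, Antarctica. *Nature* 399, 429–436.

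Vimond, M. (2010). Efficient estimation for a subclass of shape invariant models. *Ann. Statist.* 38, 1885–1912.

Wang, K. and Gasser, T. (1997). Alignment of curves by dynamic time warping. *Ann. Statist.* 25, 1251–1276.

Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
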